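# How fast can a data point heat up? A sharp speed limit and a universal law for Brownian hitting times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiev, Franken and Mukherjee probe a decision boundary through the probability $\psi(t)$ that Brownian motion from a data point reaches the error set by time $t$. We ask which functions $\psi$ occur in dimension $n$, and how steep they can be.

First, we show that the supremum of $t\psi'(t)$ over all closed sets is $\sqrt{n/4\pi}+O(1)$. At every value of $\psi$, the sphere around the point is extremal up to an additive constant 3.

Second, we show that the hitting point nearly determines the law of the hitting time, by a rule that does not depend on the set. Up to $O(\sqrt{\log n/n})$ in total variation, the time is the squared hitting distance divided by an independent $\chi^2_n$ variable. We also classify the possible functions $\psi$ up to a uniform error $O(n^{-1/2})$. As an application, the worst bias of a $k$-step simulation of $\psi$ over convex class regions has order $\min(1,n^{1/4}/\sqrt k)$. The upper bounds rest on a dimension-free monotonicity formula for Brownian bridges.

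## 1 Introduction and background

A high-dimensional decision boundary can only be inspected through summary statistics. Georgiev et al. (2021) proposed to hold the boundary at temperature 1 and record the temperature $\psi(t)$ at a data point. They compare this *heat signature* with those of model shapes, and they call two classifiers close when their signatures are close.

To interpret such a statistic one should know its range. **Which heat signatures are possible in $\mathbb R^n$, and how abruptly can a point heat up?** Error sets of neural networks have no useful a priori regularity, so we want an answer for all closed sets.

Our starting point is to condition on the endpoint of the path. The free heat kernel changes substantially when time is multiplied by $1+n^{-1/2}$. We show that the probability that a Brownian *bridge* avoids the error set changes much more slowly, at a mean-square rate independent of both the set and the dimension. All fast time dependence therefore comes from the free kernel, which is explicit.

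**Background on hitting densities.** A bound $t\psi'(t)\le C_n$ with an unspecified constant follows from bounded holomorphy of the Dirichlet semigroup on $L^1$ (Ouhabaz, 1995). The closest explicit estimate we know is Proposition 1 of McKinlay and Borovkov (2015). It allows moving boundaries, but it needs an exterior ball condition and has a prefactor $8n^2\gamma$, where $\gamma$ controls the Gaussian mass of boundary layers. Norris et al. (2014) treat the analogous question for finite Markov chains. Vogt (2016) finds the sharp leading term $n/8$ for the maximal *mean* exit time, normalized by the first eigenvalue. To our knowledge, neither the sharp growth of $C_n$ nor a universal joint law of hitting time and place was known.

**Background on sampling.** In practice $\psi$ is estimated by inspecting a path at $k$ times. For a fixed smooth domain the bias is $O(k^{-1/2})$ (Gobet, 2000). Georgiev et al. (2021, Appendix C.3) argue heuristically that the estimation problem is essentially low-dimensional. We determine the worst-case dependence on $n$ for convex class regions.

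**Additional related work.** Capacity bounds for $\psi$ are due to Grigor'yan and Saloff-Coste (2002). In fixed dimension, Betsakos et al. (2021) and Li and Lou (2026) study small times, and Uchiyama (2014) studies the joint hitting law at large times. In the plane, the distribution function of the hitting distance is the $h$-function of Walden and Ward (1996). Our monotonicity formula belongs to the tradition of Gaussian-weighted energy estimates, in particular Grigor'yan (1995) and Poon (1996).

## 2 Contributions, context and paper outline

We prove the following.

1. The time derivative of the bridge survival probability satisfies a dimension-free bound (Theorem 3.1).
2. At equal temperature, no boundary heats a point faster than the sphere, up to an additive constant (Theorem 3.2).
3. An exact identity for half-spaces holds approximately for every closed set (Theorem 3.4). This classifies heat signatures (Corollary 3.5).
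4. For convex class regions, a number of steps of order $\sqrt n/\varepsilon^2$ is necessary and sufficient for a small worst-case bias $\varepsilon$ (Theorem 4.1).

One rate is left undetermined: in the total variation statement, our upper and lower bounds differ by a factor $\sqrt{\log n}$. Also, the errors are additive and the constants are not optimized. We make no numerical claim about the small probabilities measured by Georgiev et al.

The paper is arranged as follows.

- (Section 3) We state the results for arbitrary sets and discuss the model cases.
- (Sections 4 and 5) We apply them to sampling and to compression.
- (Appendices A and B) We give the proofs.

## 3 Motivation and main ideas

### 3.1 Geometry seen through Brownian bridges

**Notation.** Place the data point at the origin, and let the error set $E\subset\mathbb R^n$ be closed with $0\notin E$. Let $\omega$ be standard Brownian motion from $0$, with density $p_t(y)=(2\pi t)^{-n/2}e^{-|y|^2/2t}$. Put
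$$T=\inf\{t:\omega_t\in E\},\qquad \psi(t)=\mathbb P(T\le t),\qquad Y=\omega_T,\qquad R=|Y|,$$
with $R=\infty$ if $T=\infty$. The function $\psi$ is smooth, by interior regularity for the heat equation. Throughout, $X$ is a $\chi_n^2$ variable independent of everything else, and $c,C$ are positive absolute constants.

**Bridge survival.** Let $p_t^E(y)$ be the density of $\omega_t$ on the event $\{T>t\}$. It is smooth off $E$, and we set it to zero on $E$. Define
$$h=\frac{p^E_t}{p_t}=\mathbb P(T>t\mid\omega_t=y),\qquad g=t\,\partial_th,\qquad q=\frac12\Big(\frac{|y|^2}{t}-n\Big).$$
Then $t\partial_tp_t=qp_t$, and
$$t\,\partial_tp_t^E=(qh+g)\,p_t.\tag{1}$$
The norm of $q$ in $L^2(p_t)$ is $\sqrt{n/2}$. The term $g$ turns out to be of lower order.

**Theorem 3.1.** *For every $n$, every $E$ and every $t>0$,*
$$\int_{\mathbb R^n}(h^2+g^2)\,p_t\,dy\le1 .$$

There is no dimension-free pointwise bound on $g$. For the unit sphere, $h(t,0)=\mathbb P(\sqrt t\max|\omega^\circ|<1)$, where $\omega^\circ$ is a standard bridge on $[0,1]$. Since $\max|\omega^\circ|/\sqrt n\to1/2$ in probability, this function drops from nearly 1 to nearly 0 while $t$ changes by a factor $1+o(1)$.

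### 3.2 An isoperimetric inequality in time

For $v=\mathbb P(X>\xi)$ set
$$I_n(v)=\tfrac12\,\mathbb E[X-n;\,X>\xi]=\frac{(\xi/2)^{n/2}e^{-\xi/2}}{\Gamma(n/2)},$$
with $I_n(0)=I_n(1)=0$. This is the density of $\log X$ at $\log\xi$. It is concave in $v$, because $I_n'(v)=(\xi-n)/2$. Its maximum $\kappa_n$ is attained at $\xi=n$, and Stirling's formula gives
$$e^{-1/(6n)}\sqrt{n/4\pi}\le\kappa_n\le\sqrt{n/4\pi}.$$
Note also that $\int|q|\,p_t\,dy=2\kappa_n$.

**Theorem 3.2 (speed limit).** *For every $n$, $E$ and $t>0$,*
$$t\psi'(t)\le I_n(\psi(t))+1 .$$
*If $E$ is a sphere centred at the origin, then $t\psi'(t)\ge I_n(\psi(t))-2$ for all $t>0$. In particular,*
$$\kappa_n-2\le\sup_{E,\,t}\ t\psi'(t)\le\kappa_n+1 .$$

In the CIFAR-10 dimension $n=3072$, the supremum lies between $13.6$ and $16.7$. For a half-space, $t\psi'$ never exceeds $(2\pi e)^{-1/2}<0.25$.

Theorem 3.1 and (1) also give $\int|t\partial_tp^E_t|\,dy\le2\kappa_n+1$. Thus the Dirichlet Laplacian of any open set $\Omega\subset\mathbb R^n$ satisfies
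$$\|t\Delta_\Omega e^{t\Delta_\Omega}\|_{L^1\to L^1}\le\|t\Delta e^{t\Delta}\|_{L^1\to L^1}+1\le\sqrt{n/\pi}+1 .$$

### 3.3 Model decision boundaries and the universal law

We start with a classical computation.

**Lemma 3.3.** *If $E$ is a half-space, then $(T,Y)$ has the same law as $(R^2/X,\,Y)$.*

To see this, let $E=\{y_1\ge d\}$ and let $Z$ be a standard Gaussian vector. By the reflection principle we may realize the pair as
$$T=d^2/Z_1^2,\qquad Y=\frac d{|Z_1|}\,(|Z_1|,Z_2,\dots,Z_n).$$
Then $R^2/T=|Z|^2$, while $Y$ depends only on $Z/|Z|$.

In high dimension, every set nearly satisfies this identity.

**Theorem 3.4 (universal law).** *Let $n\ge3$.*

*(i) For every $E$,*
$$\sup_{t>0}\big|\psi(t)-\mathbb P(R^2\le tX)\big|\le\frac C{\sqrt n}.$$

*(ii) For every $E$, the laws of $(T,Y)$ and $(R^2/X,\,Y)$, both restricted to $\{T<\infty\}$, differ in total variation by at most $C\sqrt{\log n/n}$.*

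*(iii) For a sphere centred at the origin, both discrepancies are at least $c/\sqrt n$.*

The coupling $r=\sqrt{nt}$ of Georgiev et al. reflects the law of large numbers $R^2\approx nT$. Theorem 3.4 identifies the fluctuations around this relation and shows that they are asymptotically independent of the hitting point. This is a property of hitting times of sets. It fails for general stopping times, for example for a constant time.

**Corollary 3.5 (classification).** *Let $n\ge3$. Let $\mathcal M_n$ consist of the functions $t\mapsto\mathbb P(\varrho^2\le tX)$, where $\varrho$ is a random variable in $(0,\infty]$ independent of $X$. In the uniform norm, every heat signature lies within $C/\sqrt n$ of $\mathcal M_n$. Conversely, every member of $\mathcal M_n$ lies within $C/\sqrt n$ of the signature of a finite union of concentric spherical caps.*

## 4 Brownian attacks with finitely many steps

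**Set-up.** A simulated path detects the error set with probability
$$\psi_k(t)=\mathbb P(\omega_{jt/k}\in E\text{ for some }1\le j\le k).$$
There is no uniform convergence over all closed sets, since a hyperplane is never detected. Let $\operatorname{bias}(n,k)$ be the supremum of $\psi(t)-\psi_k(t)$ over all $t$ and all $E$ with convex complement. This class includes the error sets of linear multi-class classifiers.

**Theorem 4.1.** *For all $n,k\ge1$,*
$$c\,\min\Big(1,\frac{n^{1/4}}{\sqrt k}\Big)\le\operatorname{bias}(n,k)\le\frac{1+2\sqrt{\kappa_n+1}}{\sqrt{\pi k}}\le C\,\frac{n^{1/4}}{\sqrt k}.$$

**Discussion.** A crossing is most easily missed when it happens just before time $t$, and the speed limit bounds the probability of such late crossings. This reduction to a density bound follows McKinlay and Borovkov (2015). The lower bound adapts the random polytope with which Nazarov (2003) showed that Ball's (1993) bound $O(n^{1/4})$ on Gaussian perimeter is sharp.

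## 5 Compression in terms of hitting distances

Georgiev et al. give two notions of $\eta$-compression. For signatures $\psi^{(1)},\psi^{(2)}$ at a data point, the first requires $|\psi^{(1)}-\psi^{(2)}|<\eta$ at all times. The second requires $\psi^{(2)}(t-\eta)\le\psi^{(1)}(t)\le\psi^{(2)}(t+\eta)$.

Integrating Theorem 3.2 shows that the second condition implies
$$|\psi^{(1)}(t)-\psi^{(2)}(t)|\le(\kappa_n+1)\log\frac t{t-\eta}\qquad(t>\eta),$$
with no assumption on either boundary.

Theorem 3.4(i) gives a sufficient condition for the first notion that involves only harmonic measure. For $n\ge3$,
$$\sup_t|\psi^{(1)}(t)-\psi^{(2)}(t)|\le\sup_r\big|\mathbb P(R^{(1)}\le r)-\mathbb P(R^{(2)}\le r)\big|+\frac C{\sqrt n}.$$

In particular, close signatures at a point do not imply close boundaries. By Lemma 3.3 and Corollary 3.5, finitely many concentric caps reproduce the signature of a hyperplane at all times, up to $C/\sqrt n$.

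## Appendix A: Monotonicity, speed and universality

### A.1 Soft obstacles and the proof of Theorem 3.1

Let $0\le V\in C_c^\infty(\mathbb R^n)$. Kill $\omega$ at the time
$$\zeta=\inf\Big\{t:\int_0^tV(\omega_s)\,ds\ge\mathbf e\Big\},$$
where $\mathbf e$ is an independent standard exponential variable. For this *soft obstacle* we use the same letters as before:
$$h(t,y)=\mathbb P(\zeta>t\mid\omega_t=y)=\mathbb E\exp\Big(-t\int_0^1V(sy+\sqrt t\,\omega^\circ_s)\,ds\Big),\qquad g=t\partial_th .$$
By this formula, all derivatives of $h$ are bounded on $[t_1,t_2]\times\mathbb R^n$ when $0<t_1<t_2$. This justifies the differentiations and integrations by parts below. The formula also shows that $1-h$, $g$ and $\nabla h$ are uniformly $O(t)$ as $t\to0$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p_t\,dy)$. Put
$$D=y\cdot\nabla,\qquad L=\tfrac12\Delta-\tfrac1{2t}D-V,\qquad \dot F=\partial_tF+\tfrac1{2t}DF .$$
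The substitution $y=\sqrt t\,z$ and an integration by parts give, respectively,
$$\frac d{dt}\int Fp_t=\int\dot Fp_t,\qquad -\langle F,LG\rangle=\mathcal E(F,G):=\int\big(\tfrac12\nabla F\cdot\nabla G+VFG\big)p_t .$$

**Lemma A.1 (monotonicity formula).** *For a soft obstacle,*
$$\dot h=Lh=\frac gt+\frac{Dh}{2t},\qquad \dot g=Lg+2Lh-\frac gt,\tag{2}$$
*and*
$$\frac12\frac d{dt}\big(\|h\|^2+\|g\|^2\big)=-\mathcal E(h+g,\,h+g)-\frac{\|g\|^2}t.\tag{3}$$
*In particular, $\|h\|^2+\|g\|^2\le1$.*

*Proof.* By the Feynman–Kac formula, $hp_t$ solves $\partial_tu=\frac12\Delta u-Vu$. Since $\nabla p_t=-yp_t/t$, this means
$$\partial_th=\tfrac12\Delta h-Vh-Dh/t,$$
which is $\dot h=Lh$. Differentiating this equation in $t$ gives $\dot g=Lg+(g+Dh)/t$. Substituting $Dh=2tLh-2g$ proves (2). Hence
$$\langle h,\dot h\rangle+\langle g,\dot g\rangle=-\mathcal E(h,h)-\mathcal E(g,g)-2\mathcal E(g,h)-\|g\|^2/t,$$
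which is (3). Finally, $\|h\|^2+\|g\|^2\to1$ as $t\to0$. ∎

**Lemma A.2.** *For every $E$ there are soft obstacles $V_j$ whose killing times satisfy $\zeta_j\to T$ almost surely in $[0,\infty]$.*

*Proof.* Let $U_j$ be the open $1/j$-neighbourhood of $E\cap\{|y|\le j\}$, and let $S_j$ be its entrance time. If $t<T$, the compact set $\omega[0,t]$ has positive distance from $E$, so eventually $S_j\ge t$. If $T<\infty$, then $S_j\le T$ once $j\ge R$. Thus $S_j\to T$.

Take a smooth $v_j\ge0$ with $\{v_j>0\}=U_j$. As $\lambda\to\infty$, the killing time of $\lambda v_j$ decreases to $S_j$. Choose $\lambda_j$ so that these two times are within $2^{-j}$, in a fixed metric on $[0,\infty]$, with probability at least $1-2^{-j}$. Set $V_j=\lambda_jv_j$ and apply the Borel–Cantelli lemma. ∎

*Proof of Theorem 3.1.* Since $\mathbb P(T=t)=0$, we have $\mathbf 1_{\zeta_j>t}\to\mathbf 1_{T>t}$ almost surely. Conditioning on $\omega_t$ gives $h_j(t,\cdot)\to h(t,\cdot)$ in $L^2(p_t)$ for each $t$. As $0\le h_j\le1$, it follows that $g_j\to g$ in distributions on $(0,\infty)\times E^c$.

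Both $h$ and $g$ vanish on $E$. Lemma A.1 and weak lower semicontinuity therefore give
$$\int_{t_1}^{t_2}\big(\|h\|^2+\|g\|^2\big)\,dt\le t_2-t_1\qquad(0<t_1<t_2).$$
This proves the claim for almost every $t$. Since $h$ and $g$ are continuous in $t$ for each $y$, Fatou's lemma extends it to every $t$. ∎

### A.2 Proof of Theorem 3.2

Put $X_t=|\omega_t|^2/t$, which has law $\chi_n^2$, and
$$Q(t)=\tfrac12\,\mathbb E[X_t-n;\,T\le t]=-\langle q,h\rangle .$$
By (1), Theorem 3.1 and Fubini's theorem,
$$\psi(t_2)-\psi(t_1)=\int_{t_1}^{t_2}\big(Q(t)-\langle g,1\rangle\big)\frac{dt}t .$$
Here $|\langle g,1\rangle|\le1$, and $Q$ and $\psi'$ are continuous. Therefore
$$|t\psi'(t)-Q(t)|\le1.\tag{4}$$
Among events of a given probability, the integral of $X_t-n$ is largest on an upper tail of $X_t$. So $Q\le I_n(\psi)$, which proves the upper bound.

Now let $E$ be the sphere of squared radius $\xi t$. Then $\{X_t\ge\xi\}\subset\{T\le t\}$, so
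$$Q=\tfrac12\mathbb E(X_t-\xi)_++\tfrac12(\xi-n)\psi-\tfrac12\mathbb E[(\xi-X_t)_+;\,T\le t].$$
The first two terms sum to at least $I_n(\psi)$, because $X-n\le(X-\xi)_++\xi-n$.

For $0<u<1$, the probability of ever passing from radius $r$ to radius $\sqrt u\,r$ is at most $u^{n/2-1}$. (For $n\le2$ this bound is trivial.) The strong Markov property gives $\mathbb P(X_t\le u\xi,\,T\le t)\le\psi\,u^{n/2-1}$. Integrating over $u$, we get
$$\tfrac12\mathbb E[(\xi-X_t)_+;\,T\le t]\le\xi\psi/n\le1,$$
where the last step is Doob's inequality for $|\omega|^2$. Thus $Q\ge I_n(\psi)-1$, and (4) gives the lower bound.

For a sphere, $\psi$ takes every value in $(0,1)$. This gives the final assertion. ∎

### A.3 Proof of Theorem 3.4(i) and (iii)

For (i), we may assume $n\ge5$ by enlarging $C$, and $t=1$ by scaling.

**Step 1: an identity for the hitting distance.** Let $G(y)=\mathbb P(X<|y|^2)$. Its radial derivative is $|S^{n-1}|\,|y|^{n-1}p_1(y)$. Also,
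$$\int_0^\infty p_a(y)\,da=\frac2{(n-2)\,|S^{n-1}|\,|y|^{n-2}}.$$
Consequently
$$\tfrac12\Delta G(y)\int_0^\infty p_a(y)\,da=\Big(1+\frac{n-|y|^2}{n-2}\Big)p_1(y).$$

Let $U_y$ be a random time with density proportional to $a\mapsto p_a(y)$. It has the law of $|y|^2/\chi^2_{n-2}$. Put $\bar h(y)=\mathbb E\,h(U_y,y)$.

Apply Dynkin's formula to $G$ at time $T\wedge N$ and let $N\to\infty$. Transience and dominated convergence give
$$\mathbb P(X<R^2)=\int_0^\infty\!\!\int\tfrac12\Delta G(y)\,h(a,y)\,p_a(y)\,dy\,da=\int\Big(1+\frac{n-|y|^2}{n-2}\Big)\bar h\,p_1\,dy .$$
Since $1-\psi(1)=\int h(1,\cdot)\,p_1$, we obtain
$$|\psi(1)-\mathbb P(R^2\le X)|\le\frac{2\kappa_n}{n-2}+\int|\bar h-h(1,\cdot)|\,p_1\,dy.\tag{5}$$

**Step 2: averaging in time changes $h$ little.** Let $w(a,y)$ equal $\mathbb P(U_y>a)$ for $a>1$ and $\mathbb P(U_y<a)$ for $a<1$. Then
$$|\bar h(y)-h(1,y)|\le\int_0^\infty|g(a,y)|\,w(a,y)\,\frac{da}a .$$
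Set $\xi=|y|^2/a$ and $b=(1+2a)/3$. In both ranges of $a$, the exponential Markov inequality gives
$$w\le\mathbb E\,e^{(b-1)(\xi-\chi^2_{n-2})/2}=e^{(b-1)\xi/2}\,b^{1-n/2}.$$
Moreover, $p_1/p_a=a^{n/2}e^{-(a-1)\xi/2}$ and $1+2(a-b)=b$. Hence
$$\int\Big(\frac{wp_1}{p_a}\Big)^2p_a\,dy\le a^nb^{2-n}\,\mathbb E\,e^{-(a-b)X}=a^nb^{2-3n/2}.$$
By Cauchy–Schwarz and Theorem 3.1 at time $a$, the integral in (5) is at most
$$\int_0^\infty b\,\Big(\frac{a^2}{b^3}\Big)^{n/4}\frac{da}a .$$
This converges for $n\ge5$. By the arithmetic-geometric mean inequality, $a^2\le b^3$, with equality only at $a=1$. Near that point, $\log(a^2/b^3)\sim-\frac13\log^2a$. Laplace's method shows that the integral is asymptotic to $\sqrt{12\pi/n}$. This proves (i).

**Step 3: sharpness.** For the sphere of radius $\sqrt n$,
$$\psi(1)-\mathbb P(R^2\le X)=\mathbb P(T\le1,\ |\omega_1|^2<n).$$
The event $n<|\omega_{1-1/n}|^2<n+1$ forces $T\le1$. It has probability at least $c/\sqrt n$, by the formula for the $\chi^2_n$ density.

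Given $|\omega_{1-1/n}|=r$ in this range, the remaining increment of $|\omega|^2$ has the law of $2rZ_1/\sqrt n+|Z|^2/n$. This is less than $-1$ when $Z_1\le-2$ and $|Z|^2\le3n$, which happens with probability at least $c$.

So the discrepancy in (i) is at least $c/\sqrt n$. The total variation distance dominates it, and (iii) follows. ∎

### A.4 Proof of Theorem 3.4(ii)

We now need to control $g$ at the place where the path is killed. Fix a soft obstacle and $n\ge3$. Put
$$m(t)=\mathbb P(\zeta>t)=\langle h,1\rangle,\qquad t_*=\sup\{t:m(t)\ge1/n\}\in(0,\infty],$$
and abbreviate
$$\iint F=\int_0^{t_*}\!\!\int F\,p_t\,dy\,dt .$$

**Lemma A.3.** $\displaystyle\iint V|g|\le C\sqrt{\log n}$.

*Proof.* **Step 1: energy bounds.** For every continuous $\theta\ge0$ on $[0,1]$,
$$\iint Vh\le1,\qquad\iint\theta(h)|\nabla h|^2\le2\int_0^1\theta,\qquad\iint|\nabla g|^2\le C.\tag{6}$$
The first bound follows from $m'=-\langle V,h\rangle$. For the second, take $\Psi''=\theta$ with $\Psi(0)=\Psi'(0)=0$. Then
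$$\frac d{dt}\int\Psi(h)\,p_t=-\mathcal E(\Psi'(h),h)\le-\frac12\int\theta(h)|\nabla h|^2p_t .$$
Integrate this, using $0\le\Psi\le\int_0^1\theta$. The third bound follows from the case $\theta=1$, since (3) gives $\iint|\nabla(h+g)|^2\le1$.

**Step 2: the region where $h$ is small.** Let $\varepsilon=n^{-4}$. Choose a smooth nonincreasing $\beta$ equal to 1 on $[0,\varepsilon/2]$ and to 0 on $[\varepsilon,1]$. We claim that
$$\iint\beta(h)\,|Lh|\le C.\tag{7}$$

For $t<t_*$ we have $\mathbf 1_{h\le\varepsilon}\le4n^2(h-m)^2$. The Gaussian Poincaré inequality gives $\|h-m\|^2\le t\|\nabla h\|^2$. Integration by parts gives $\||y|F\|^2=nt\|F\|^2+2t\langle F,DF\rangle$, and hence
$$\||y|F\|^2\le2nt\|F\|^2+4t^2\|\nabla F\|^2 .$$
Taking $F=h-m$ and using (6), we find
$$\iint\frac{\mathbf 1_{h\le\varepsilon}}t\le Cn^2,\qquad\iint\mathbf 1_{h\le\varepsilon}\frac{|y|^2}{t^2}\le Cn^3.\tag{8}$$
Cauchy–Schwarz and (6) with $\theta=\beta^2$ now give
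$$\iint\beta(h)\frac{|Dh|}t\le C\sqrt{\varepsilon n^3}\le C.\tag{9}$$

Next let $\sigma(s)=s/\sqrt{s^2+\varepsilon}$. Then $|\sigma|\le1$, $0\le\sigma'\le\varepsilon^{-1/2}$ and $|g|\le g\,\sigma(g)+\sqrt\varepsilon$. Insert $g/t=Lh-Dh/(2t)$ and use (8) and (9):
$$\begin{aligned}\iint\beta(h)\frac{|g|}t&\le C+\int_0^{t_*}\big|\mathcal E(\beta(h)\sigma(g),\,h)\big|\,dt\\&\le C+\iint\Big(\varepsilon^{-1/2}\beta(h)|\nabla g||\nabla h|+|\beta'(h)||\nabla h|^2+Vh\Big).\end{aligned}$$
Each of the last three terms is bounded by (6). For the first, use Cauchy–Schwarz and $\theta=\beta^2$. For the second, use $\theta=|\beta'|$. Together with (9) and (2), this proves (7).

**Step 3: duality.** Take $f\in C_c^\infty((0,t_*)\times\mathbb R^n)$ with $|f|\le1$, and define
$$\phi(t,y)=\mathbb E\int_0^\infty\frac t{t+s}\,(Vf)(t+s,\,y+\omega_s)\,e^{-\int_0^sV(y+\omega_u)\,du}\,ds .$$
This function is smooth, with bounded derivatives on compact time intervals. It satisfies $|\phi|\le1$ and vanishes at times beyond the support of $f$. By the Feynman–Kac formula,
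$$\dot\phi+L\phi=\partial_t\phi+\tfrac12\Delta\phi-V\phi=\phi/t-Vf .$$
Combining this with (2) gives
$$\frac d{dt}\langle\phi,g\rangle=2\langle\phi,Lh\rangle-\langle Vf,g\rangle$$
and
$$\frac d{dt}\langle\phi^2,h\rangle=\Big\langle|\nabla\phi|^2+\frac{2\phi^2}t+V(\phi^2-2f\phi),\ h\Big\rangle\ge\langle|\nabla\phi|^2-V,\ h\rangle .$$
Integrate both in time, recalling that $g\to0$ as $t\to0$:
$$\iint Vfg=2\iint\phi\,Lh,\qquad\iint h|\nabla\phi|^2\le1 .$$

Split $\phi=\beta(h)\phi+(1-\beta(h))\phi$. By (7), the first part contributes at most $C$ to $2\iint\phi\,Lh$. After integration by parts, the second contributes at most
$$\iint\Big((1-\beta(h))|\nabla\phi||\nabla h|+|\beta'(h)||\nabla h|^2+2Vh\Big)\le\sqrt{2\log(2/\varepsilon)}+4 .$$
Here we used Cauchy–Schwarz and (6) with $\theta(s)=(1-\beta(s))^2/s$. Taking the supremum over $f$ proves the lemma. ∎

*Proof of Theorem 3.4(ii).* We first treat soft obstacles. For $y\ne0$, let $\pi_y$ and $\Pi_y$ be the density and distribution function of $\log(|y|^2/X)$. Then $p_{e^s}(y)=A(y)\pi_y(s)$, where $A(y)$ does not depend on $s$. Put
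$$u_y(s)=e^sh(e^s,y)\,\mathbf 1_{e^s<t_*},\qquad\bar u_y=\int u_y\pi_y\,ds .$$
On $\{\zeta<t_*\}$, the pair $(\log\zeta,\omega_\zeta)$ has density $VAu_y\pi_y$. On the same event, $(\log(|\omega_\zeta|^2/X),\omega_\zeta)$ has density $VA\bar u_y\pi_y$.

By concavity of $I_n$,
$$\pi_y=I_n(\Pi_y)\ge\kappa_n\Pi_y(1-\Pi_y).$$
The usual one-dimensional Cheeger argument (Bobkov and Houdré, 1997) then gives
$$\begin{aligned}\int|u_y-\bar u_y|\,\pi_y\,ds&\le\int_{\mathbb R^2}|u_y(s)-u_y(s')|\,\pi_y(s)\pi_y(s')\,ds\,ds'\\&\le2\int\Pi_y(1-\Pi_y)\,|du_y|\le\frac2{\kappa_n}\int\pi_y\,|du_y| .\end{aligned}$$
The measure $du_y$ equals $(h+g)\,dt$ with $t=e^s$, plus a jump at $t_*$ if $t_*<\infty$. So the $L^1$ distance between the two densities is at most
$$\frac2{\kappa_n}\Big(\iint V|h+g|+t_*|m'(t_*)|\Big),$$
where the last term is absent if $t_*=\infty$. If $t_*<\infty$, then $\|h\|^2\le m=1/n$ at that time, and
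$$t_*|m'(t_*)|\le\|g\|+\|q\|\,\|h\|\le2 .$$
The omitted event $\{t_*\le\zeta<\infty\}$ has probability at most $1/n$. Lemma A.3 and (6) now give the bound $C\sqrt{\log n/n}$ for every soft obstacle.

For a closed set, take $\zeta_j$ from Lemma A.2 and test against $F\in C_c((0,\infty)\times\mathbb R^n)$ with $|F|\le1$. On $\{T<\infty\}$ we have $(\zeta_j,\omega_{\zeta_j})\to(T,Y)$. On $\{T=\infty\}$, transience shows that both tested quantities vanish for large $j$. By dominated convergence the bound passes to the limit for each $F$. The supremum over $F$ is the total variation norm. ∎

### A.5 Proof of Corollary 3.5

The first assertion is Theorem 3.4(i).

For the converse, note that $\log X$ has a bounded density. We may therefore round $\log\varrho$ to a fine grid and move a small amount of mass to $\infty$, at a uniform cost of at most $n^{-1/2}$. So assume that $\varrho$ takes finitely many finite values $r_i$, with probabilities $\mu_i$ satisfying $\sum\mu_i<1$. We construct $E$ for which $R$ has exactly this law. The construction is an analogue of the circle domains of Snipes and Ward (2005).

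On the sphere of radius $r_i$, place a closed cap with a fixed centre and angular radius $a_i\in[0,\pi]$. For the union of these caps, let $P_i(a)=\mathbb P(R=r_i)$. Increasing $a_i$ cannot increase $P_j$ for $j\ne i$. Each $P_i$ is continuous: the rims of the caps are compact polar sets and the range of $\omega$ is closed, so the path almost surely stays at a positive distance from the rims.

Maximize $\sum a_i$ on the compact set $\{a:P_i(a)\le\mu_i\text{ for all }i\}$, which contains $0$. At the maximum no $a_i$ equals $\pi$, since a full sphere would force $\sum P_i=1$. If $P_i<\mu_i$ for some $i$, we could increase $a_i$ slightly and remain in the set. Hence $P_i=\mu_i$ for all $i$, and Theorem 3.4(i) finishes the proof. ∎

## Appendix B: Sampling bias

By scaling, take $t=1$. We use two facts about a random walk $S_j$ with standard Gaussian steps.

- **Sparre Andersen's formula** (Feller, 1971, Chapter XII). For $N\ge1$,
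$$\alpha_N:=\mathbb P(S_1,\dots,S_N<0)=4^{-N}\binom{2N}N\in\Big[\frac1{2\sqrt N},\,\frac1{\sqrt{\pi N}}\Big].$$
We set $\alpha_0=1$.
- **Conditioned invariance principle** (Bolthausen, 1976). Conditioned on this event, the rescaled walk converges in law to minus a Brownian meander. In particular, the conditional laws of $\max_{j\le N}|S_j|/\sqrt N$ are tight.

Tightness persists when the steps are filled in with independent Brownian bridges, since their maximum is $O(\sqrt{\log(N+1)})$ in probability.

### B.1 The upper bound in Theorem 4.1

Almost surely $T$ is not a grid time. On $\{T<1\}$ there remain $N=\lceil k(1-T)\rceil$ grid times, the first of them after a delay $\delta<1/k$.

Condition on the path up to time $T$. Project $\omega_{T+s}-Y$ on an outer normal of the convex set $E^c$ at $Y$. The crossing can be missed only if this one-dimensional Brownian motion is negative at all $N$ grid times. That event has probability
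$$\tfrac12\,\mathbb P\Big(\max_{0\le j<N}S_j<\sqrt{k\delta}\,|Z_1|\Big),$$
where $Z_1$ is an independent standard Gaussian variable. This expression is nondecreasing in $\delta$ and equals $\alpha_N$ at $\delta=1/k$. Therefore
$$\psi(1)-\psi_k(1)\le\frac1{\sqrt{\pi k}}\,\mathbb E\big[(1-T)^{-1/2};\,T<1\big].$$

By Theorem 3.2, the density of $-\log T$ is at most $\Lambda=\kappa_n+1$. Since $(1-e^{-s})^{-1/2}\le1+s^{-1/2}$, the expectation is at most
$$1+\Lambda\int_0^{1/\Lambda}s^{-1/2}\,ds=1+2\sqrt\Lambda .\qquad∎$$

### B.2 The lower bound in Theorem 4.1

Let $a=\min(n^{1/4},\sqrt k)\ge1$, and let $\bar\Phi$ be the standard Gaussian tail. The Gaussian hazard rate is increasing, and its value at $a$ lies in $[a,2a]$. So for $u\ge0$,
$$\bar\Phi(a+u)\le e^{-au}\,\bar\Phi(a),\qquad\bar\Phi(a-u)\le e^{2au}\,\bar\Phi(a).\tag{10}$$

**Step 1: one half-space.** For a one-dimensional Brownian motion $W$ on $[0,1]$, let $M(W)$ be the event that $W$ reaches $a$, all its grid values are below $a$, and $\max|W|\le C_1a$. We claim that, for a suitable absolute constant $C_1$,
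$$\mathbb P(M(W))\ge c\,\bar\Phi(a)\,\frac a{\sqrt k}.\tag{11}$$

Write $T_b$ for the hitting time of the level $b$. The reflection principle and (10) give
$$\mathbb P\big(1-a^{-2}\le T_a<1,\ T_a<T_{-a}\big)\ge2\bar\Phi(a)-2\bar\Phi\big(a+\tfrac1{2a}\big)-2\bar\Phi(3a)\ge\tfrac12\bar\Phi(a).$$
On this event the number $N$ of remaining grid times is at most $\min(k,2k/a^2)$.

With conditional probability at least $c$, the path stays within 1 of $a$ until the next grid time and is below $a$ at that time. Then, with probability at least $\alpha_{N-1}/2$, all later grid values lie below this one and the path moves by at most a further absolute constant. This last statement uses the tightness above. Since $\alpha_{N-1}\ge a/\sqrt{8k}$, we obtain (11).

**Step 2: many half-spaces.** Take independent uniform unit vectors $e_1,\dots,e_J$, and put
$$E=\bigcup_{i\le J}\{y:y\cdot e_i\ge a\},\qquad W^i=\omega\cdot e_i .$$
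For $i\ne j$, write $W^j=\rho W^i+\sqrt{1-\rho^2}\,W'$ with $\rho=e_i\cdot e_j$. Here $W^i$ and $W'$ are Brownian motions, and $\rho,W^i,W'$ are independent. We use the standard bound $\mathbb E\,e^{u\rho}\le e^{u^2/2n}$.

On $M(W^i)$, the path $W^j$ can reach $a$ only if $\max W'\ge a-C_1a|\rho|$. By (10) and $a^4\le n$,
$$\mathbb P\big(\max W^j\ge a\mid M(W^i)\big)\le2\bar\Phi(a)\,\mathbb E\,e^{2C_1a^2|\rho|}\le C_2\bar\Phi(a),\qquad C_2=4e^{2C_1^2}.$$

Choose $J=\lceil1/(2C_2\bar\Phi(a))\rceil$. By a union bound, the event that $M(W^i)$ occurs and no other $W^j$ reaches $a$ has probability at least $\mathbb P(M(W))/2$. These $J$ events are disjoint, and on each of them the path hits $E$ without being detected.

Hence, averaged over the directions, the bias is at least
$$\tfrac12J\,\mathbb P(M(W))\ge c\,\frac a{\sqrt k}=c\,\min\Big(1,\frac{n^{1/4}}{\sqrt k}\Big).$$
Some fixed choice of directions attains at least this average, and the complement of the corresponding set $E$ is convex. ∎
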